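\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pv}{pv}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[Sign flips sampled without replacement]{Exponential inequalities for sign flips sampled without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Start from a uniform random vector of $n$ signs, with $n$ even. Flip either exactly $n/2$ of them, sampled without replacement, or each of them independently with probability $1/2$. We compare the probabilities of going from a set $A$ to a set $B$ under the two schemes. If the sets have compatible parities and measures at least $e^{-a}$ and $e^{-b}$, with $1\le a,b\le cn$, then the ratio, normalized for parity, lies between $e^{-Cab/n}$ and $1+C(a+b)/n$. A related comparison holds for unbalanced samples. As an application, we determine the worst type I error, over all statistics, of the two-sample balanced permutation test with nominal level $\alpha$. When $\log(1/\alpha)=o(n)$, it equals $\alpha\exp((2+o(1))\log^2(1/\alpha)/n+o(1))$.
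\end{abstract}

\maketitle

\section{Introduction}

Resampling with independent Rademacher signs lends itself to non-asymptotic analysis, since all the tools for product measures apply. These tools are lost when the number of minus signs is fixed, as it is in permutation tests. Hodara and Reynaud-Bouret \cite{HRB} proposed to transfer exponential inequalities from the first scheme to the second, in order to control bootstrap quantiles at the small levels that adaptive tests require. They considered a chaos of order 2. Sharper and more general inequalities have since been proved for polynomial statistics of fixed degree \cite{KBW,SS,ZXDH}.

We ask how much of this transfer survives when nothing is assumed about the functional. For a fixed functional the two schemes can be very different, as the indicator of the balanced vectors shows. In a resampling procedure, however, the signs act on data that are themselves random. When they act on a uniform sign pattern, the problem becomes one of counting the pairs at a given Hamming distance between two subsets $A$ and $B$ of the discrete cube. Small levels correspond to sets of small measures $e^{-a}$ and $e^{-b}$.

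This counting problem has its own history. Let $R$ be the number of pairs at distance $n/2$, divided by the number expected for random sets of the same sizes and parities. The counting version of the theorem of Frankl and R\"odl \cite{FR} gives $R\ge e^{-o(n)}$ when $a,b=o(n)$. At the other end, Klartag and Regev \cite{KR} proved that $R=1+O(ab/n)$ for the analogous problem on the sphere, under the condition $ab\le cn$, and they sketched the argument on the cube. Lower bounds with additive errors were obtained by Benabbas, Hatami and Magen (see \cite[Section 5]{KOTZ}), and by Guruswami and Li \cite{GL} on the sphere. As for upper bounds, Polyanskiy \cite{Po} proved hypercontractivity for averages over Hamming spheres. Rao and Yehudayoff \cite{RY}, strengthening \cite{CR}, proved $R=O(1)$ for sets even smaller than the ones treated below.

We prove that $e^{-Cab/n}\le R\le 1+C(a+b)/n$ in the whole range $1\le a,b\le cn$, and we identify the constant in the exponent for $a,b=o(n)$. The main point is the lower bound for $ab\gg n$, where the error term in the expansion of \cite{KR} exceeds the main term. We then treat every sample size. We also deduce that, asymptotically, the balanced permutation test of \cite{SKO} keeps its level for all statistics when $\log(1/\alpha)=o(\sqrt n)$, and that this threshold is exact.

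The proof splits a law on the cube into subgaussian pieces with variance proxy close to one. Beckner's complex hypercontractive inequality \cite{Be} gives a local limit theorem for the inner product of two such pieces. Distant values are then reached by tilting and splitting in turn. We use no coupling. (The stopped sequence of \cite{HRB} is not uniform on the balanced vectors: for $n=4$ it gives mass $1/4$ to $(1,1,-1,-1)$.)

\section{Notation and main results}

Let $\mu$ be the uniform probability on $\Omega=\{-1,1\}^n$. Vectors are multiplied coordinatewise, and $\chi(x)=\prod_i x_i$ is the \emph{parity} of $x$. For $1\le p\le n/2$, let $\varepsilon\in\Omega$ be equal to $-1$ on $p$ indices drawn without replacement and to $1$ elsewhere. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line and which we do not compute.

\subsection{Bootstrap point of view}\label{boot}

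Suppose that $4$ divides $n$ and that $n$ observations form two samples of equal size. The labels form a vector $s$ in $\Sigma=\{x\in\Omega:\sum_i x_i=0\}$. Under the null hypothesis, and given the pooled data listed in random order, $s$ follows the uniform law $\nu$ on $\Sigma$. A test statistic is then an arbitrary function $F:\Sigma\to\R$. The choice $F(x)=\sum_{i\ne j}a_{i,j}x_ix_j$ is the one in \cite{HRB}.

A \emph{balanced permutation} draws half of each sample without replacement and exchanges the two halves. The new label vector $s^*$ is uniform on $\{y\in\Sigma:\langle s,y\rangle=0\}$. The appeal of this scheme is that a shift between the samples cancels from the resampled difference of means. The bootstrap quantiles of any function of this difference are therefore the same under a shift as under the null hypothesis. Define the p-value and the worst type I error by
$$\pv(s)=\P\big(F(s^*)\ge F(s)\,\big|\,s\big),\qquad \mathcal L_n(\alpha)=\sup_F\ \P(\pv(s)\le\alpha).$$
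Balanced permutations do not form a group, and Southworth, Kim and Owen \cite{SKO} showed that these p-values can be much too small. Barber and Ramdas \cite{BR} recently gave a finite-sample bound on the loss. Theorem \ref{test} gives the asymptotic value of $\mathcal L_n(\alpha)$.

\subsection{Rademacher signs}

Outside the two-sample problem, $s$ has law $\mu$. Let $\varepsilon'$ have independent coordinates with $\P(\varepsilon_i'=-1)=p/n$, and take $s$ independent of $\varepsilon$ and $\varepsilon'$. For $p=n/2$ the $\varepsilon_i'$ are Rademacher variables.

Since $\chi(\varepsilon)=(-1)^p$, any comparison has to account for parity. We call two nonempty sets $A,B\subset\Omega$ \emph{compatible} if $\chi(x)\chi(y)=(-1)^p$ for all $x\in A$ and $y\in B$. For such sets, put
$$R(A,B)=\frac{\P(s\in A,\ s\varepsilon\in B)}{2\,\P(s\in A,\ s\varepsilon'\in B)}.$$
The factor $2$ is there because $\varepsilon'$ has the right parity about half of the time. For $p=n/2$ the denominator is $2\mu(A)\mu(B)$. General sets are handled by splitting them according to parity.

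\subsection{Main results}

\begin{theo}\label{main}
Let $n$ be even and $p=n/2$. Consider compatible sets with $\mu(A)\ge e^{-a}$ and $\mu(B)\ge e^{-b}$.
\begin{enumerate}
\item[(i)] If $1\le a,b\le cn$, then
$$\exp\Big(-C\,\frac{ab}{n}\Big)\le R(A,B)\le 1+C\,\frac{a+b}{n}.$$
\item[(ii)] If $a,b\to\infty$ and $a,b=o(n)$, the minimum of $R(A,B)$ over such sets is
$$\exp\Big(-(2+o(1))\frac{ab}{n}+o(1)\Big).$$
\end{enumerate}
\end{theo}

The upper bound also has the right order when $a=b$. Indeed, impose $x_{2i-1}=x_{2i}$ in $A$ and $y_{2i-1}=-y_{2i}$ in $B$ for $i\le m<n/2$, together with compatible parities. Both sets have measure $2^{-m-1}$, and $R(A,B)=4^m\binom{n-2m}{n/2-m}/\binom n{n/2}\ge1+m/n$.

Theorem \ref{main} yields an exponential inequality for the conditional tail of any functional.

\begin{corollary}\label{cor}
Let $n$ be even, $p=n/2$, $F:\Omega\to\R$ and $t\in\R$. Set
$$P(s)=\P(F(s\varepsilon)\ge t\mid s),\qquad P'(s)=\P\big(F(s\varepsilon')\ge t\mid s,\ \chi(\varepsilon')=(-1)^p\big).$$
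Suppose that $P'$, which depends only on $\chi(s)$, is everywhere at least $e^{-b}$. If $1\le b,x\le cn$, then with probability at least $1-4e^{-x}$,
$$e^{-Cbx/n}\le\frac{P(s)}{P'(s)}\le1+C\,\frac{b+x}{n}.$$
\end{corollary}

For a chaos of order 2, this concerns the randomly signed coefficients $s_is_ja_{i,j}$. It is not a statement about each fixed matrix. The next result allows any sample size.

\begin{theo}\label{allp}
Let $1\le p\le n/2$, and let $A,B$ be compatible sets such that $\P(s\in A,\ s\varepsilon'\in B)\ge e^{-u}$, where $1\le u\le cp$. Then
$$\exp\Big(-C\,\frac{u^2}{p}\Big)\le R(A,B)\le\min\Big(1+C\,\frac{u^2}{p},\ C\Big).$$
\end{theo}

For instance, let $\mu(A)=e^{-a}$, $\mu(B)=e^{-b}$ and $\rho=1-2p/n$. The reverse hypercontractive bound of \cite{MORSS} states that $\P(s\in A,\ s\varepsilon'\in B)\ge e^{-u}$ for $u=(a+b+2\rho\sqrt{ab})/(1-\rho^2)$. If the sets are compatible and $u\le cp$, it therefore persists when exactly $p$ signs are flipped, with $u+Cu^2/p$ in place of $u$.

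\begin{theo}\label{test}
Let $n$ be a multiple of $4$ and $0<\alpha<1$.
\begin{enumerate}
\item[(i)] If $\log(n/\alpha)\le cn$, then $\mathcal L_n(\alpha)\le\alpha\exp\big(C\log^2(n/\alpha)/n\big)$.
\item[(ii)] If $n\to\infty$ and $\log(1/\alpha)=o(n)$, then
$$\mathcal L_n(\alpha)=\alpha\exp\Big((2+o(1))\frac{\log^2(1/\alpha)}{n}+o(1)\Big).$$
In this range, $\mathcal L_n(\alpha)/\alpha\to1$ if and only if $\log(1/\alpha)=o(\sqrt n)$.
\end{enumerate}
\end{theo}

Thus, at a fixed overall level, a Bonferroni correction over $e^{o(\sqrt n)}$ balanced permutation tests is asymptotically valid, whatever the statistics and the dimension of the data.

\section{Proof of a local lower bound}

A \emph{density} is a function $f\ge0$ on $\Omega$ with $\int f\,d\mu=1$. It has \emph{fixed parity} if $\chi$ is constant on its support. In this section $X$ and $Y$ are independent with densities $f$ and $g$, and $S=\langle X,Y\rangle$. If both densities have fixed parity, $S$ stays in one residue class modulo $4$. We call the integers of this class \emph{admissible}. For them,
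\begin{equation}\label{inv}
\P(S=k)=\frac2\pi\int_{-\pi/4}^{\pi/4}e^{-ik\theta}\,\E e^{i\theta S}\,d\theta .
\end{equation}
All three theorems rest on the following estimate.

\begin{proposition}\label{local}
For every $\eta\in(0,1)$ there is $\delta>0$ with the following property. Let $f\le e^a$ and $g\le e^b$ be densities of fixed parity, with $1\le a,b\le\delta n$. Then for every admissible $k$ with $|k|\le\delta n$,
$$\P(S=k)\ge\frac{4}{\sqrt{2\pi n}}\exp\Big(-\eta-(1+\eta)\frac{(|k|+2\sqrt{ab})^2}{2n}\Big).$$
\end{proposition}

\subsection{Hypercontractivity}

Write $f=\sum_J\hat f(J)\prod_{i\in J}x_i$. For complex $\zeta$, let $T_\zeta$ multiply $\hat f(J)$ by $\zeta^{|J|}$. We use two classical inequalities, with norms taken under $\mu$:
\begin{itemize}
\item $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ for $0\le\rho\le1$ (Bonami \cite{Bo});
\item $\|T_{i\tau}f\|_{r/(r-1)}\le\|f\|_r$ for real $0<|\tau|\le1$ and $r=1+\tau^2$ (Beckner \cite{Be}).
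\end{itemize}
Put $w_j=\sum_{|J|=j}\hat f(J)\hat g(J)$ and $\Psi(\zeta)=\int fT_\zeta g\,d\mu=\sum_jw_j\zeta^j$. The $w_j$ are real and $w_0=1$. Expanding $\prod_i(\cosh\lambda+X_iY_i\sinh\lambda)$ gives
\begin{equation}\label{mgf}
\E e^{\lambda S}=(\cosh\lambda)^n\,\Psi(\tanh\lambda),\qquad \E e^{i\theta S}=(\cos\theta)^n\,\Psi(i\tan\theta).
\end{equation}

\begin{lemma}\label{hyper}
Let $f\le e^a$ and $g\le e^b$. For $\rho_1,\rho_2\in[0,1]$ and $|\theta|\le\pi/4$,
\begin{align}
\sum_j|w_j|(\rho_1\rho_2)^j&\le\exp(a\rho_1^2+b\rho_2^2),\label{real}\\
|\Psi(i\tan\theta)|&\le\exp\big((a+b)\sin^2\theta\big).\label{imag}
\end{align}
Moreover $\Var S\ge n-2(a+b)$. If $a+b\le n/4$, then
\begin{equation}\label{decay}
|\E e^{i\theta S}|\le(\cos\theta)^ne^{(a+b)\sin^2\theta}\le e^{-n\theta^2/5}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|f\|_r\le e^{a(r-1)/r}$ for $r\ge1$, and similarly for $g$. By the Cauchy--Schwarz inequality, the left side of \eqref{real} is at most $\|T_{\rho_1}f\|_2\|T_{\rho_2}g\|_2$, so Bonami's inequality gives \eqref{real}. The inequalities of H\"older and Beckner give $|\Psi(i\tan\theta)|\le\|f\|_r\|g\|_r$ with $(r-1)/r=\sin^2\theta$. This proves \eqref{imag}, and hence the first inequality in \eqref{decay} for all $a,b$. Expanding that inequality to second order at $\theta=0$ gives the variance bound. Finally, $\cos\theta\le e^{-(\sin^2\theta)/2}$ and $\sin^2\theta\ge4\theta^2/5$ for $|\theta|\le\pi/4$.
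\end{proof}

\subsection{Splitting into subgaussian pieces}

Fix $\gamma\in(0,1/2]$ and put $v=1+\gamma$. For $z\in\R^n$, with Euclidean norm $|z|$, let
$$\ell_z(x)=\exp\Big(\frac{\langle x,z\rangle-|z|^2/2}{v}\Big).$$
For $t\in\R^n$ we have
\begin{equation}\label{shift}
\ell_{z+vt}(x)=\ell_z(x)\,e^{\langle t,x-z\rangle-v|t|^2/2}.
\end{equation}
We call a density $f$ \emph{regular with height $h$} if, for some $z$,
$$f\le e^h\ell_z\qquad\text{and}\qquad\E e^{\langle t,X-z\rangle}\le e^{v|t|^2/2}\quad\text{for all }t\in\R^n.$$
The second condition forces $z=\E X$. The variational formula for entropy then gives
$$\frac{|z|^2}{2}\le\E\langle z,X\rangle-\log\int e^{\langle z,x\rangle}d\mu\le\int f\log f\,d\mu\le h+\frac{|z|^2}{2v}.$$
Hence $h\ge0$, and
\begin{equation}\label{centre}
|z|^2\le3h/\gamma,\qquad f\le\exp\big(h+\sqrt{3hn/\gamma}\big).
\end{equation}

Decompositions of measures into concentrated or weakly correlated pieces are developed in \cite{Au,El}. We need one in which the variance proxy is close to $1$ and which can be repeated at little cost. The maximization used below is akin to the optimality condition for mixture likelihoods \cite{Li}.

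\begin{lemma}\label{split}
Let $f$ be a density with $f\le e^h\ell_{z_0}$ for some $z_0$, and let $r>0$. There are finitely many regular densities $f_j$ with height $h+r$, and weights $\omega_j>0$, such that $\sum_j\omega_jf_j\le f$ and $\sum_j\omega_j\ge1-e^{-r}$.
\end{lemma}

\begin{proof}
Suppose that $0\le\tilde f\le f$ and $\int\tilde f\,d\mu>e^{-r}$. The function
$$M(z)=\int\tilde f\,\frac{\ell_z}{\ell_{z_0}}\,d\mu$$
is continuous, positive, and tends to $0$ at infinity. Let $z$ maximize it, so that $M(z)\ge M(z_0)>e^{-r}$. The density $f'=\tilde f\ell_z/(\ell_{z_0}M(z))$ is at most $e^{h+r}\ell_z$. By \eqref{shift}, the inequality $M(z+vt)\le M(z)$ is exactly the subgaussian condition for $f'$. So $f'$ is regular with height $h+r$, and it has the same support as $\tilde f$.

Subtract from $\tilde f$ the largest multiple of $f'$ that leaves it nonnegative. This removes at least one point from the support. Starting from $\tilde f=f$, we reach after finitely many steps a remainder of mass at most $e^{-r}$.
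\end{proof}

The pieces are supported inside the support of $f$, so they inherit its parity when it is fixed.

\subsection{Tilting}

Let $m=\E S$ and $\Lambda(\lambda)=\log\E e^{\lambda(S-m)}$. Let $\P_\lambda$ be the law of $(X,Y)$ reweighted by $e^{\lambda(S-m)-\Lambda(\lambda)}$. Tilting destroys independence, but a discrete Hubbard--Stratonovich identity restores it conditionally.

\begin{lemma}\label{tilt}
There is $\delta_\gamma\in(0,1)$, depending only on $\gamma$, with the following property. Let $f,g$ be regular with height $h\le\delta_\gamma n$, and let $|\lambda|\le\delta_\gamma$.
\begin{enumerate}
\item[(a)] $\P_\lambda$ is a finite mixture of product laws. Each factor has a density that is at most $e^{\gamma n/4}$, and also at most $e^{h+|\lambda|n}\ell_{z_0}$ for some $z_0$.
\item[(b)] $|\Lambda(\lambda)-n\lambda^2/2|\le\gamma n\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
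Let $\sigma\in\{-1,1\}$ satisfy $\lambda=\sigma|\lambda|$, and define $t\ge0$ by $\tanh^2t=|\tanh\lambda|$. Then
$$\sum_{\xi\in\Omega}e^{t\langle\xi,x\rangle}e^{\sigma t\langle\xi,y\rangle}=(2\cosh^2t)^n\prod_i(1+x_iy_i\tanh\lambda),$$
which is proportional to $e^{\lambda\langle x,y\rangle}$. So $\P_\lambda$ is a mixture of the products with densities $f_\xi\propto fe^{t\langle\xi,x\rangle}$ and $g_\xi\propto ge^{\sigma t\langle\xi,y\rangle}$. With $z=\E X$, Jensen's inequality and \eqref{shift} give
$$f_\xi\le fe^{t\langle\xi,x-z\rangle}\le e^{h+vt^2n/2}\,\ell_{z+vt\xi}.$$
As $\lambda\to0$ we have $t^2\sim|\lambda|$, so $vt^2/2\le|\lambda|$ if $\delta_\gamma$ is small. The first inequality above and \eqref{centre} also give $\log f_\xi\le h+\sqrt{3hn/\gamma}+2tn$. This is at most $\gamma n/4$ if $\delta_\gamma$ is small. The same holds for $g_\xi$, which proves (a).

The variance under a mixture is at least the average of the variances. So (a) and Lemma \ref{hyper} give $\Lambda''\ge(1-\gamma)n$ on $[-\delta_\gamma,\delta_\gamma]$, and the lower bound in (b) follows. For the upper bound, apply the subgaussian condition to $X$ and then to $Y$:
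$$\E e^{\lambda S}\le e^{v\lambda^2n/2}\,\E e^{\lambda\langle z,Y\rangle}\le\exp\big(\lambda m+v\lambda^2(n+|z|^2)/2\big).$$
By \eqref{centre}, $v(n+|z|^2)\le(1+2\gamma)n$ if $\delta_\gamma$ is small.
\end{proof}

\begin{lemma}\label{regular}
Let $\eta\in(0,1)$. The following holds for all sufficiently small $\gamma$ and all $n\ge(\gamma\delta_\gamma)^{-2}$. Let $f,g$ be regular with height $h$ and of fixed parity. Let $k$ be admissible and put $d=k-m$. If $h+4|d|\le\delta_\gamma n$, then
\begin{equation}\label{goal}
\P(S=k)\ge\frac4{\sqrt{2\pi n}}\exp\Big(-\eta-(1+\eta)\frac{d^2}{2n}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Set $\beta=\sqrt{\eta/6}<1/2$ and $K=4/\beta$.

\emph{Step 1: the case $|d|\le K\sqrt n$.} Suppose that there is a sequence of counterexamples with $\gamma\to0$ and $|d|\le K\sqrt n$. Along it, $\delta_\gamma\sqrt n\to\infty$. By Lemma \ref{tilt}(b), the variable $W=(S-m)/\sqrt n$ satisfies $\E e^{yW}\to e^{y^2/2}$ for every real $y$. So $W$ converges in law to a standard Gaussian. By Lemma \ref{tilt}(a) with $\lambda=0$ and by \eqref{decay}, we have $|\E e^{iyW}|\le e^{-y^2/5}$ for $|y|\le\pi\sqrt n/4$. Dominated convergence in \eqref{inv} gives
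$$\sqrt n\,\P(S=k)=\frac4{\sqrt{2\pi}}\,e^{-d^2/(2n)}+o(1).$$
Since $d^2/n\le K^2$, inequality \eqref{goal} eventually holds, which is a contradiction.

\emph{Step 2: induction.} Fix $\gamma\le\beta^2/20$ small enough for Step 1, and fix $n$. We argue by induction on the smallest integer $l\ge0$ such that $|d|\le2^lK\sqrt n$. Step 1 is the case $l=0$. Let $|d|>K\sqrt n$ and $\lambda=d/n$, so that $2|\lambda|\le\delta_\gamma$. By Lemma \ref{tilt}(b),
\begin{equation}\label{cost}
\P(S=k)=e^{\Lambda(\lambda)-\lambda d}\,\P_\lambda(S=k)\ge e^{-(1/2+\gamma)d^2/n}\,\P_\lambda(S=k).
\end{equation}
Apply Lemma \ref{split} with $r=2$ to each factor in Lemma \ref{tilt}(a). We obtain $\P_\lambda\ge\sum_j\omega_j\P_j$, where $\sum_j\omega_j\ge(1-e^{-2})^2>0.7$. Each $\P_j$ is a product of two regular densities with height $h+|d|+2$, and $k$ is admissible for it.

Let $m_j$ be the mean of $S$ under $\P_j$. For $\lambda'=\pm\beta\lambda$, Jensen's inequality and Lemma \ref{tilt}(b) give
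$$\sum_j\omega_je^{\lambda'(m_j-k)}\le\E_\lambda e^{\lambda'(S-k)}=e^{\Lambda(\lambda+\lambda')-\Lambda(\lambda)-\lambda'd}\le e^{(\beta^2/2+5\gamma)d^2/n}.$$
The indices with $|m_j-k|>\beta|d|$ therefore have total weight at most $2e^{-\beta^2d^2/(4n)}\le2e^{-4}$. The other indices have total weight at least $1/2$. For them $|m_j-k|\le|d|/2$, and since $|d|\ge2$,
$$(h+|d|+2)+4|m_j-k|\le h+4|d|\le\delta_\gamma n.$$
The induction hypothesis thus applies to these $\P_j$, and gives
$$\P_\lambda(S=k)\ge\frac12\cdot\frac4{\sqrt{2\pi n}}\,e^{-\eta-\beta^2d^2/n}.$$
Now $\log2\le d^2/(K^2n)$ and $\gamma+\beta^2+K^{-2}\le\eta/2$. Together with \eqref{cost}, this proves \eqref{goal}.
\end{proof}

\subsection{Proof of Proposition \ref{local}}

Let $r=\log(8/\eta)$. Choose $\gamma$ so small that Lemma \ref{regular} holds and $(r+1)\sqrt\gamma\le\eta$. We then take $\delta\le\gamma$ small in terms of $\gamma$ and $r$. Since $n\ge1/\delta$, we may assume that $n\ge(\gamma\delta_\gamma)^{-2}$ and
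\begin{equation}\label{room}
\delta n+r+4(3\delta n+\sqrt n)\le\delta_\gamma n.
\end{equation}
Apply Lemma \ref{split} to $f$ and $g$ with $z_0=0$. The law of $(X,Y)$ dominates a sum $\sum_j\omega_j\P_j$ of total weight at least $1-2e^{-r}$. Each $\P_j$ is a product of regular densities with height $\delta n+r$. Let $m_j$ again be the mean of $S$ under $\P_j$.

Take $\lambda=\pm(\gamma n)^{-1/2}$, so that $|\lambda|\le\delta_\gamma$. We use \eqref{mgf} and \eqref{real} with $\rho_1^2=|\tanh\lambda|\sqrt{b/a}$ and $\rho_2^2=|\tanh\lambda|\sqrt{a/b}$. Both are at most $\sqrt{\delta/\gamma}\le1$. With Lemma \ref{tilt}(b), we get
$$\sum_j\omega_je^{\lambda m_j+n\lambda^2/2-1}\le\E e^{\lambda S}\le e^{n\lambda^2/2+2|\lambda|\sqrt{ab}}.$$
So the indices with $|m_j|>2\sqrt{ab}+\eta\sqrt n$ have total weight at most $2e^{1-\eta/\sqrt\gamma}\le2e^{-r}$. The others have total weight at least $1-\eta/2\ge e^{-\eta}$. With $\Delta=|k|+2\sqrt{ab}\le3\delta n$, they satisfy
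$$(k-m_j)^2\le(\Delta+\eta\sqrt n)^2\le(1+\eta)\Delta^2+2\eta n.$$
By \eqref{room}, Lemma \ref{regular} applies to them. Summing, we find
$$\P(S=k)\ge\frac4{\sqrt{2\pi n}}\exp\Big(-4\eta-(1+3\eta)\frac{\Delta^2}{2n}\Big).$$
Replacing $\eta$ by $\eta/4$ completes the proof. \qed

\section{Proof of the theorems}

Let $D$ be the number of minus signs in $\varepsilon'$, and let $\mathcal E=\{s\in A,\ s\varepsilon'\in B\}$. Given $D=p$, the vector $\varepsilon'$ has the law of $\varepsilon$. Therefore
\begin{equation}\label{bayes}
R(A,B)=\frac{\P(D=p\mid\mathcal E)}{2\,\P(D=p)}.
\end{equation}
By Stirling's formula, $c\le\sqrt p\;\P(D=p)\le C$.

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}

Let $X$ and $Y$ be independent and uniform on $A$ and $B$. Compatibility makes $0$ admissible. The numerator in \eqref{bayes} is $\P(S=0)$. The denominator is
$$2^{1-n}\binom n{n/2}=\frac2\pi\int_{-\pi/2}^{\pi/2}(\cos\theta)^nd\theta,$$
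which is at most $4/\sqrt{2\pi n}$ and asymptotic to it.

\emph{Upper bound in (i).} By \eqref{inv}, \eqref{decay} and $e^y-1\le ye^y$, the numerator exceeds the denominator by at most
$$\frac2\pi(a+b)\int_\R\theta^2e^{-n\theta^2/5}d\theta\le C(a+b)n^{-3/2}.$$

\emph{Lower bounds.} For small $ab/n$ we adapt the expansion of \cite{KR}. By \eqref{real},
\begin{equation}\label{level}
\sum_j|w_j|(ab)^{-j/2}\le e^2.
\end{equation}
Only even powers appear in the real part of $\Psi(i\tan\theta)$. Using \eqref{level} when $ab\tan^2\theta\le1$, and \eqref{imag} otherwise, we get for $|\theta|\le\pi/4$
$$|\operatorname{Re}\Psi(i\tan\theta)-1|\le e^2ab\,\tan^2\theta\;e^{(a+b)\sin^2\theta}.$$
Insert this in \eqref{inv} and use \eqref{decay}. The range $\pi/4\le|\theta|\le\pi/2$ contributes at most $2^{-n/2}$ to the denominator. So $R\ge1-C_1ab/n$ for an absolute constant $C_1$. If $C_1ab/n\le1/2$, this gives $R\ge e^{-2C_1ab/n}$. Otherwise, Proposition \ref{local} with $\eta=1/2$ and $k=0$ gives
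$$R\ge e^{-1/2-3ab/n}\ge e^{-(C_1+3)ab/n}.$$
This proves (i). Letting $\eta\to0$ in Proposition \ref{local} gives the lower bound in (ii).

\emph{Sharpness in (ii).} We use two standard facts, recalled in \cite{Pi}. First, a hypergeometric variable is distributed as a sum of independent Bernoulli variables. Second, if $W$ is such a sum, with variance $V$, then
$$\sup_j\Big|\sqrt{2\pi V}\,\P(W=j)-e^{-(j-\E W)^2/(2V)}\Big|\le C/\sqrt V.$$
Tilting by $e^{\lambda W}$ preserves this class of laws and multiplies the variance by a factor between $e^{-|\lambda|}$ and $e^{|\lambda|}$. If $V\to\infty$ and $j-\E W=o(V)$, the tilt with mean $j$ thus has $\lambda=(1+o(1))(j-\E W)/V$. Applying the second fact to the tilted law gives
\begin{equation}\label{bern}
\P(W=j)=\frac1{\sqrt{2\pi V}}\exp\Big(-(1+o(1))\frac{(j-\E W)^2}{2V}+o(1)\Big).
\end{equation}

Let $X,Y$ be uniform on compatible layers $\{\sum x_i=k\}$ and $\{\sum y_i=l\}$, with $k,l=o(n)$. Then $S/4$ is a translated hypergeometric variable, with
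$$\E S=\frac{kl}{n},\qquad\Var S=\frac{(n^2-k^2)(n^2-l^2)}{n^2(n-1)}\sim n.$$
By \eqref{bern}, the ratio for these two layers is
\begin{equation}\label{layers}
\exp\Big(-(1+o(1))\frac{(\E S)^2}{2n}+o(1)\Big).
\end{equation}
Fix $\eta\in(0,1)$, and put $k_0=\sqrt{2(1-\eta)an}$ and $l_0=\sqrt{2(1-\eta)bn}$. Let $A$ consist of the vectors of parity $1$ with sum in $[k_0,2k_0]$. Let $B$ consist of those of parity $(-1)^p$ with sum in $[l_0,2l_0]$. By \eqref{bern} for the binomial law, $\mu(A)\ge e^{-a}$ and $\mu(B)\ge e^{-b}$ for large $n$. The ratio $R(A,B)$ is a weighted average of the ratios \eqref{layers}, so it is at most $\exp(-(2(1-\eta)^2+o(1))ab/n+o(1))$. Letting $\eta\to0$ proves (ii).

\emph{The corollary.} Fix a parity class for $s$, and let $B$ be the part of $\{F\ge t\}$ that is compatible with it. On this class $P'=2\mu(B)$, so $\mu(B)\ge e^{-b-1}$. For a subset $A$ of the class, $R(A,B)$ is the average of $P/P'$ over $A$. By (i), the subset on which either one of the two claimed bounds fails has measure less than $e^{-x}$. There are two bounds and two classes. \qed

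\subsection{Proof of Theorem \ref{allp}}

Let $q=p/n$. Include each index in a random set $I$ independently with probability $2q$, and put $N=|I|$. Let $X$ be uniform on $\Omega$, and obtain $Y$ by redrawing the coordinates in $I$. Then $(X,Y)$ has the law of $(s,s\varepsilon')$, and we identify the two pairs. Thus $D=(N-S_I)/2$, where $S_I=\sum_{i\in I}X_iY_i$.

Let $\mathcal G$ be generated by $I$ and $(X_i)_{i\notin I}$. Put $M=\P(\mathcal E\mid\mathcal G)$ and $\Q=\P(\,\cdot\mid\mathcal E)$. Under $\Q$ and given $\mathcal G$, the restrictions of $X$ and $Y$ to $I$ are independent and uniform on two subsets of $\{-1,1\}^I$. These subsets have fixed parity, and the product of their measures is $M$. So Lemma \ref{hyper} applies conditionally, in dimension $N$, with $a+b=\log(1/M)$.

\emph{Step 1: Fourier decay.} Set $\varphi(\theta)=\E_\Q e^{i\theta(D-p)}$ and $\varphi_0(\theta)=\E e^{i\theta(D-p)}$. Since $D-p$ is even on $\mathcal E$,
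\begin{equation}\label{inv2}
\Q(D=p)=\frac1\pi\int_{-\pi/2}^{\pi/2}\varphi,\qquad2\,\P(D=p)=\frac1\pi\int_{-\pi}^{\pi}\varphi_0 .
\end{equation}
Let $|\theta|\le\pi/2$ and $\kappa=\sin^2(\theta/2)$. By \eqref{mgf}, \eqref{imag} and H\"older's inequality,
$$|\E[e^{i\theta D}1_{\mathcal E}]|\le\E[M^{1-\kappa}e^{-\kappa N/2}]\le\P(\mathcal E)^{1-\kappa}(\E e^{-N/2})^\kappa\le\P(\mathcal E)\,e^{(u-3p/4)\kappa}.$$
For $u\le p/4$ this gives $|\varphi(\theta)|\le e^{-p\theta^2/10}$, and hence $R\le C$. A direct computation gives $|\varphi_0(\theta)|\le e^{-p\sin^2(\theta/2)}\le e^{-p\theta^2/10}$ on $[-\pi,\pi]$.

\emph{Step 2: changing the flip probability.} The probability of $\mathcal E$ is a polynomial $H(q)$ in the flip probability. Put $G(\zeta)=H(q(1-\zeta))/H(q)$. Giving $X_i$ and $Y_i$ correlation $\zeta\in[-1,1]$ for $i\in I$ turns the flip probability into $q(1-\zeta)$. So $G(\zeta)=\E[M\Psi(\zeta)]/\P(\mathcal E)$ as polynomials, where $\Psi$ belongs to the conditional pair of densities. By \eqref{real} and Jensen's inequality, for complex $|\zeta|\le1$,
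$$|G(\zeta)|\le\E[M^{1-|\zeta|}]/\P(\mathcal E)\le e^{u|\zeta|}.$$
Hence $G(\zeta)=1+\sum_{j\ge1}G_j\zeta^j$ with real coefficients, and $|G_j|\le eu^j$ by Cauchy's estimate.

Reweighting by $e^{tD}$ turns $q$ into $qe^t/(1-q+qe^t)$. For complex $t$ in a fixed neighbourhood of $0$ we therefore have, uniformly in $q$,
\begin{equation}\label{factor}
\E_\Q e^{t(D-p)}=G(\zeta_t)\,\E e^{t(D-p)},\qquad\zeta_t=\frac{(1-q)(1-e^t)}{1-q+qe^t}=-(1-q)t+O(|t|^2).
\end{equation}
Differentiating twice at $0$ gives
\begin{equation}\label{second}
\E_\Q(D-p)^2\le p+Cu^2.
\end{equation}
For $|\theta|\le c_0/u$, with $c_0$ a small absolute constant, \eqref{factor} gives
$$\varphi(\theta)=\varphi_0(\theta)\big(1-i(1-q)G_1\theta+O(u^2\theta^2)\big).$$
In this range $\log\varphi_0=-p(1-q)\theta^2/2+O(p|\theta|^3)$, so $|\operatorname{Im}\varphi_0|\le Cp|\theta|^3|\varphi_0|$. Therefore
$$|\operatorname{Re}(\varphi-\varphi_0)(\theta)|\le C(u^2\theta^2+up\theta^4)\,e^{-p\theta^2/10}.$$
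By Step 1, this bound also holds for $c_0/u\le|\theta|\le\pi/2$. Integrating in \eqref{inv2}, we obtain
\begin{equation}\label{pert}
|R-1|\le Cu^2/p.
\end{equation}

\emph{Step 3: the lower bound.} Let $\Gamma\in\mathcal G$ be the event that $p\le N\le3p$ and $M\ge e^{-u-3}$. Chernoff's bound and the definition of $M$ give $\Q(\Gamma^c)\le2e^{u-p/6}+e^{-3}$. This is at most $1/4$ when $1\le u\le cp$ and $c$ is small.

We have $D=p$ if and only if $S_I=k$, where $k=N-2p$. This value is $\mathcal G$-measurable and admissible. On $\Gamma$, inequality \eqref{level} with $a=b=u+3$ gives $\E_\Q[S_I^2\mid\mathcal G]=N+2w_2\le3p+Cu^2$. Since $k=2(D-p)+S_I$, it follows from \eqref{second} that $\E_\Q[k^21_\Gamma]\le C(p+u^2)$. So with $\Q$-probability at least $1/2$, the event $\Gamma$ occurs and $k^2\le C(p+u^2)$.

If the constant $c$ in the theorem is small enough, Proposition \ref{local} then applies in dimension $N$, with $\eta=1/2$ and $a=b=u+3$. It gives $\Q(D=p)\ge p^{-1/2}e^{-C-Cu^2/p}$, and so $R\ge e^{-C-Cu^2/p}$. Use \eqref{pert} when its right side is at most $1/2$, and this last bound otherwise. \qed

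\subsection{Proof of Theorem \ref{test}}

We return to the notation of Section \ref{boot} and take $p=n/2$. Any two nonempty subsets of $\Sigma$ are compatible, and $(s,s^*)$ is a uniform orthogonal pair in $\Sigma$. Hence
$$R_\Sigma(A,B):=\frac{\P(s\in A,\ s^*\in B)}{\nu(A)\nu(B)}=\frac{R(A,B)}{R(\Sigma,\Sigma)}.$$
Since $\mu(\Sigma)\ge1/n$, Theorem \ref{main} gives $\log R(\Sigma,\Sigma)=O(n^{-1}\log^2n)$. If $\nu(A)$ and $\nu(B)$ are at least $\alpha/n$, Theorem \ref{main} applies with $a=b=\log(n^2/\alpha)$. Writing $L=\log(1/\alpha)$, we then have $R_\Sigma(A,B)\ge\varrho$, where
$$\varrho=e^{-C\log^2(n/\alpha)/n}\ \text{ in case (i)},\qquad\varrho=e^{-(2+o(1))L^2/n-o(1)}\ \text{ in case (ii)}.$$
In case (ii) we also have $R_\Sigma(A,B)\le1+o(1)$.

\emph{Upper bounds.} Fix $F$, let $\mathcal R=\{\pv\le\alpha\}$, and suppose that $\nu(\mathcal R)>\alpha$. Then $|\mathcal R|\ge\alpha2^n/n\ge n$. Order $\mathcal R$ by increasing values of $F$, breaking ties arbitrarily. Let $A$ consist of the first $\lceil|\mathcal R|/n\rceil$ elements and $B$ of the rest. Both sets have $\nu$-measure at least $\alpha/n$, and $\nu(B)\ge(1-2/n)\nu(\mathcal R)$. For $s\in A$ we have $\P(s^*\in B\mid s)\le\pv(s)\le\alpha$. Averaging over $A$ gives
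$$\varrho\,(1-2/n)\,\nu(\mathcal R)\le\alpha.$$
This proves (i) and the upper bound in (ii).

\emph{Lower bound in (ii).} Fix $\eta\in(0,1)$. By passing to subsequences, we may treat the cases $L\le n^{1/4}$ and $L>n^{1/4}$ separately.

If $L\le n^{1/4}$, take any $A\subset\Sigma$ with $\nu(A)\sim(1-\eta)\alpha$, and let $F=1_A$. The set $A'=\{s\in A:\pv(s)>\alpha\}$, if nonempty, satisfies $R_\Sigma(A',A)>\alpha/\nu(A)$. The upper bound on $R_\Sigma$ forces $\nu(A')<\alpha/n$ for large $n$. So $\mathcal L_n(\alpha)\ge(1-\eta-o(1))\alpha$.

If $L>n^{1/4}$, consider $A_k=\{x\in\Sigma:\sum_{i\le n/2}x_i=k\}$ for even $k\ge0$. Its measure $\nu(A_k)=\binom{n/2}{n/4+k/2}^2/\binom n{n/2}$ decreases with $k$. For $k=o(n)$,
$$\log\nu(A_k)=-(2+o(1))k^2/n+O(\log n),\qquad\nu(A_{k+2})/\nu(A_k)\to1.$$
Let $k$ be the smallest value such that $\nu(A_k)\le\alpha':=\alpha\exp((2-\eta)L^2/n-\eta)$. Since $\log(1/\alpha')\sim L$, we have $2k^2/n\sim L$ and $\nu(A_k)\sim\alpha'$.

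For $X,Y$ independent and uniform on $A_k$, the variable $S/4$ is a translated sum of two independent hypergeometric variables, one for each half of the indices. Moreover $\E S=4k^2/n\sim2L$ and $\Var S\sim n$. By \eqref{bern},
$$R_\Sigma(A_k,A_k)=\exp\big(-(2+o(1))L^2/n+o(1)\big).$$
Take $F=1_{A_k}$. By symmetry, $\pv$ is constant on $A_k$ and equal to $\nu(A_k)R_\Sigma(A_k,A_k)$, which is at most $\alpha$ for large $n$. Thus $\mathcal L_n(\alpha)\ge\nu(A_k)\sim\alpha'$. In both cases, letting $\eta\to0$ completes the proof. \qed

\end{document}
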